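# Short Proofs of Two Truncation Error Bounds for Low-rank Fluid-structure Interaction Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discretizing a linear fluid-structure interaction problem for many material parameters at once gives a matrix equation, which can be solved approximately in a low-rank format. Weinhandl, Benner and Richter bounded the distance between the iterates of two truncated solvers, GMREST and ChebyshevT, and those of their untruncated counterparts. Their proofs rest on explicit formulas for the accumulated error vectors. This paper obtains both bounds, with the same constants, by summing one scalar inequality for each. As in the original work, round-off is ignored and every truncation error has norm at most $\epsilon$. The ChebyshevT bound is proved for the algorithm itself, in one argument for all iteration numbers. The GMREST bound is proved in the idealized model of the Krylov basis that the original work assumes. An example shows that it can fail outside this model, and a modified bound is given for the actual Arnoldi process without breakdown.

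**Key words.** GMREST, ChebyshevT, low-rank, truncation error, parameter-dependent fluid-structure interaction

## 1. Introduction

A linear fluid-structure interaction problem with $M$ degrees of freedom and $m$ parameter samples gives rise to a matrix equation

$$F(X):=A_0X+A_1XD_1+A_2XD_2+A_3XD_3=B,\qquad X\in\mathbb R^{M\times m}.\tag{1}$$

The $A_i$ are discretization matrices and the diagonal matrices $D_i$ hold the samples. Stacking the columns of $X$ turns (1) into a block diagonal system $\mathcal Ax=b$. Following the approach of Kressner and Tobler [6], one applies an iterative method to this system and truncates the intermediate results to low rank.

Weinhandl, Benner and Richter [11] study two methods of this kind. GMREST is a truncated form of GMRES [9] (see also [2]), and ChebyshevT is a truncated form of the Chebyshev iteration [7]. Theorems 6.7 and 6.10 of [11] bound $\|\hat x_l-x_l\|_2$, the distance between the truncated and the untruncated $l$th iterates. Theorems A.2 and A.3 of [11] are variants in which truncation and preconditioning are interchanged. We prove these four statements under the assumptions of [11], which for GMREST include an idealization of the Krylov basis.

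Most of the work in [11] goes into the ChebyshevT bound. There, $\hat x_l-x_l$ is first expanded in terms of the individual truncation errors. This takes separate computations for $l=1,2,3$ and an induction that involves both the search directions and the iterates. The expansion is then estimated in three cases.

The expansion can be avoided by taking norms first. The error in the search direction satisfies a first-order scalar inequality, and a telescoping sum of these inequalities gives the theorem. The same summation applies to GMREST. No result of [11] is used.

Section 2 describes the methods and the assumptions. Section 3 contains the proofs. Section 4 evaluates the bounds on two examples, and Appendix A treats the actual Arnoldi process.

## 2. The Low-rank Methods

We use the vector notation and write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For an invertible preconditioner $\mathcal P$, let

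$$\mathcal G:=\mathcal P^{-1}\mathcal A,\qquad \sigma:=\|\mathcal G\|,\qquad r(x):=\mathcal P^{-1}(b-\mathcal Ax).$$

The truncated and the untruncated method share the right hand side $b$ and the start vector $\hat x_0=x_0$. All operations other than truncation are exact.

### 2.1. Truncation

**Definition 2.1 (Truncation Accuracy).** A map $\mathcal T$ has accuracy $\epsilon>0$ if $\|\mathcal T(x)-x\|\le\epsilon$ for every $x$ to which the method applies it.

This is the only property of $\mathcal T$ that we need. As in Section 6.1 of [11], a truncated evaluation of $\mathcal Ax$ or $b-\mathcal Ax$ counts as a single truncation.

The computed residual $\hat r(x)$ is either $\mathcal P^{-1}\mathcal T(b-\mathcal Ax)$ or $\mathcal T(r(x))$. Therefore

$$\|\hat r(x)-r(x)\|\le\epsilon_R,\tag{2}$$

with $\epsilon_R=\epsilon\|\mathcal P^{-1}\|$ in the first case and $\epsilon_R=\epsilon$ in the second. The first case is that of Theorems 6.7 and 6.10 of [11], and the second is that of Theorems A.2 and A.3.

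### 2.2. The GMREST Method

With $r_0:=r(x_0)$, the $l$th GMRES iterate has the form

$$x_l=x_0+\sum_{j=1}^l c_j\,\mathcal G^{j-1}r_0.\tag{3}$$

Section 6.2 of [11] analyzes GMREST in the following model.

**Definition 2.2 (Basis Model for GMREST).** The truncated Krylov vectors are

$$u_0:=\hat r(x_0),\qquad u_k:=\mathcal T(\mathcal Gu_{k-1})\quad\text{for } k\in\{1,\dots,l-1\}.$$

The basis elements $\hat v_0,\dots,\hat v_{l-1}$ and the iterate $\hat x_l$ satisfy, for some coefficients $d_1,\dots,d_l$,

$$\|\hat v_k-u_k\|\le k\epsilon\qquad\text{and}\qquad\Big\|\hat x_l-x_0-\sum_{j=1}^l d_j\hat v_{j-1}\Big\|\le l\epsilon.\tag{4}$$

The term $k\epsilon$ stands for the truncations during orthogonalization, and $l\epsilon$ for those in the final sum.

**Remark 2.3 (Normalization).** Remark 6.5 of [11] also assumes that the vectors $\mathcal G^kr_0$ are orthonormal. To recover the form of the bound stated there, we need only the consequence

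$$\|\mathcal G^kr_0\|=1\quad\text{for } k\in\{0,\dots,l-1\}.\tag{5}$$

### 2.3. The ChebyshevT Method

For an ellipse with center $d$ and foci $d\pm c$, set $t_0:=1$, $t_1:=d/c$ and, for $k\ge1$,

$$t_{k+1}:=\frac{2d}{c}t_k-t_{k-1},\qquad \alpha_k:=\frac{2t_k}{c\,t_{k+1}},\qquad \beta_k:=\frac{t_{k-1}}{t_{k+1}}.$$

We assume that $c$, $d$ and the $t_k$ are nonzero, as they are for $0<c<d$. ChebyshevT (Algorithm 3 of [11]) computes

$$
\begin{aligned}
\hat\Phi_0&=\tfrac1d\,\hat r(x_0),\\
\hat\Phi_k&=\mathcal T\big(\alpha_k\hat r(\hat x_k)+\beta_k\hat\Phi_{k-1}\big)&&\text{for } k\ge1,\\
\hat x_{k+1}&=\mathcal T(\hat x_k+\hat\Phi_k)&&\text{for } k\ge0.
\end{aligned}\tag{6}
$$

The standard Chebyshev directions $\Phi_k$ and iterates $x_k$ are obtained from (6) by omitting $\mathcal T$ and replacing $\hat r$ with $r$.

## 3. Theoretical Error Bounds

Golub and Overton [4] analyzed the convergence of the Chebyshev iteration with inexact preconditioner solves. Inexact Krylov methods are treated in [10], and Palitta and Kürschner [8] apply that theory to low-rank truncations. A general theory of truncated iterations is given in [5]. These works address convergence. For the two inequalities below, the only earlier proofs we know are those in [11].

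Our tools are standard. Subtracting the recurrences of two runs is the usual first step in the stability analysis of momentum methods [3], and differences of iterates and of momenta are tracked together in [1]. The following lemma is the classical discrete Gronwall inequality. Empty sums are $0$ and empty products are $1$.

**Lemma 3.1 (Summation).** *Let $a_0\le s_0$ and $a_k\le\gamma_ka_{k-1}+s_k$ with $\gamma_k\ge0$ for $k\in\{1,\dots,n\}$. Then*

$$a_n\le\sum_{j=0}^n w_js_j,\qquad\text{where}\quad w_j:=\gamma_{j+1}\cdots\gamma_n.$$

*Proof.* Since $w_k\gamma_k=w_{k-1}$, we have $w_ka_k-w_{k-1}a_{k-1}\le w_ks_k$. Add these inequalities to $w_0a_0\le w_0s_0$ and use $w_n=1$. ∎

### 3.1. GMREST Error Bounds

**Theorem 3.2 (Approximation Error of GMREST).** *Let $\mathcal T$ have accuracy $\epsilon$, let $x_l$ be given by (3), and let $\hat x_l$ be as in Definition 2.2. Then*

$$\|\hat x_l-x_l\|\le\sum_{j=1}^l|d_j|\Big(\epsilon\sum_{i=1}^{j-1}\sigma^{i-1}+\epsilon_R\,\sigma^{j-1}+(j-1)\epsilon\Big)+\sum_{j=1}^l|c_j-d_j|\,\|\mathcal G^{j-1}r_0\|+l\epsilon.\tag{7}$$

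*Proof.* The numbers $a_k:=\|u_k-\mathcal G^kr_0\|$ satisfy $a_0\le\epsilon_R$ and $a_k\le\sigma a_{k-1}+\epsilon$. Lemma 3.1 gives

$$a_{j-1}\le\epsilon_R\,\sigma^{j-1}+\epsilon\sum_{i=1}^{j-1}\sigma^{i-1}.$$

As in [11], split

$$d_j\hat v_{j-1}-c_j\mathcal G^{j-1}r_0=d_j(\hat v_{j-1}-\mathcal G^{j-1}r_0)+(d_j-c_j)\mathcal G^{j-1}r_0.\tag{8}$$

By (4), the first term on the right has norm at most $|d_j|\big(a_{j-1}+(j-1)\epsilon\big)$. Sum over $j$ and add the error $l\epsilon$ from (4). ∎

Under (5), the factors $\|\mathcal G^{j-1}r_0\|$ equal $1$. Then (7) is Theorem 6.7 of [11] for $\epsilon_R=\epsilon\|\mathcal P^{-1}\|$, and Theorem A.2 of [11] for $\epsilon_R=\epsilon$.

### 3.2. ChebyshevT Error Bounds

**Theorem 3.3 (Approximation Error of ChebyshevT).** *Let $\mathcal T$ have accuracy $\epsilon$, let $\hat x_k$ be given by (6), and set $e_k:=\|\hat x_k-x_k\|$. For every $l\ge1$, with $w_j:=\prod_{i=j+1}^{l-1}|\beta_i|$,*

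$$e_l\le e_{l-1}+\epsilon+w_0\frac{\epsilon_R}{|d|}+\sum_{j=1}^{l-1}w_j\Big(|\alpha_j|(\sigma e_j+\epsilon_R)+\epsilon\Big).\tag{9}$$

*Proof.* Let $f_k:=\|\hat\Phi_k-\Phi_k\|$. By (2), $\|\hat r(\hat x_k)-r(x_k)\|\le\sigma e_k+\epsilon_R$. Subtracting the untruncated recurrences from the three lines of (6) therefore gives

$$
\begin{aligned}
f_0&\le\epsilon_R/|d|,\\
f_k&\le|\beta_k|f_{k-1}+|\alpha_k|(\sigma e_k+\epsilon_R)+\epsilon,\\
e_l&\le e_{l-1}+f_{l-1}+\epsilon.
\end{aligned}\tag{10}
$$

Apply Lemma 3.1 with $n=l-1$ and $\gamma_k=|\beta_k|$ to the first two lines, and insert the resulting bound for $f_{l-1}$ into the third. ∎

**Remark 3.4 (The Three Cases of [11]).** For $l=1$, since $e_0=0$, inequality (9) reads

$$e_1\le\epsilon+\frac{\epsilon_R}{|d|}.$$

For $l=2$, inserting this bound for $e_1$ gives

$$e_2\le\big(3+|\alpha_1|\sigma\big)\epsilon+\Big(|\alpha_1|+\frac{1+|\beta_1|+|\alpha_1|\sigma}{|d|}\Big)\epsilon_R.$$

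For $l\ge3$, sorting the terms and using $w_{l-1}=1$ gives

$$e_l\le\big(1+|\alpha_{l-1}|\sigma\big)e_{l-1}+\sigma\sum_{j=1}^{l-2}|\alpha_j|w_je_j+\Big(2+\sum_{j=1}^{l-2}w_j\Big)\epsilon+\Big(\sum_{j=1}^{l-1}|\alpha_j|w_j+\frac{w_0}{|d|}\Big)\epsilon_R.$$

In [11], $w_j$ is written as $\prod_{i=1}^{l-j-1}|\beta_{i+j}|$. These are thus exactly the bounds of Theorem 6.10 of [11] for $\epsilon_R=\epsilon\|\mathcal P^{-1}\|$, and those of Theorem A.3 of [11] for $\epsilon_R=\epsilon$.

**Remark 3.5 (Nonlinear Residuals).** Linearity of $r$ enters the proof only through $\|r(x)-r(y)\|\le\sigma\|x-y\|$. Hence (9) holds in any normed space, for arbitrary scalars $\alpha_k,\beta_k$ and for any $\sigma$-Lipschitz map $r$, provided that Definition 2.1 and (2) hold in that norm.

## 4. Evaluation of the Error Bounds

The two examples below show the scope of the theorems. The proofs above do not depend on them.

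### 4.1. GMREST Error Bound

One might try to dispense with the model by reading $c_j$ and $d_j$ as coordinates in the two normalized Arnoldi bases. With this reading, the inequality in Theorem 6.7 of [11] can fail already for $l=1$, where it states

$$\|\hat x_1-x_1\|\le\epsilon|d_1|\,\|\mathcal P^{-1}\|+|c_1-d_1|+\epsilon.\tag{11}$$

Let $M=m=2$, $\mathcal P=I$ and $F(X)=\operatorname{diag}(\tfrac14,1)X$, and let $\mathcal T$ be the best rank one approximation. For $0<\epsilon<\frac14$, set

$$U:=\frac1{\sqrt2}\begin{pmatrix}1&1\\0&0\end{pmatrix},\qquad W:=\frac1{\sqrt2}\begin{pmatrix}0&0\\1&-1\end{pmatrix},\qquad B:=\tfrac14U,\qquad X_0:=\epsilon W.$$

The initial residual $R_0=\frac14U-\epsilon W$ is truncated to $\frac14U$. The first Arnoldi vector of GMREST is therefore $U$. Since $F(U)=\frac14U$, its coefficient is $d_1=1$, and $\hat X_1=\mathcal T(\epsilon W+U)=U$. No truncation error exceeds $\epsilon$.

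Standard GMRES gives $X_1=X_0+\omega R_0$ with

$$\omega=\frac{\langle F(R_0),R_0\rangle_F}{\|F(R_0)\|_F^2}=\frac{1/64+\epsilon^2}{1/256+\epsilon^2}=4+O(\epsilon^2).$$

So $X_1=U-3\epsilon W+O(\epsilon^2)$ and $c_1=\omega\|R_0\|_F=1+O(\epsilon^2)$. The left side of (11) is $3\epsilon+O(\epsilon^2)$, and the right side is only $2\epsilon+O(\epsilon^2)$.

Assumption (5) is violated here, because $\|R_0\|_F\ne1$. Theorem 3.2 still applies. Its coefficients are $c_1=\omega$ and $d_1=4$, and it gives the valid bound $5\epsilon+O(\epsilon^2)$.

### 4.2. ChebyshevT Error Bound

Consider the scalar problem with $\mathcal P=1$, $\mathcal A=-\sigma$ and $0<c<d$. Take $\mathcal T(x)=x+\epsilon$, the one-dimensional case of the truncation simulator in Section 7 of [11]. Then $\epsilon_R=\epsilon$, all $\alpha_k$ and $\beta_k$ are positive, and

$$\hat r(\hat x_k)-r(x_k)=\sigma(\hat x_k-x_k)+\epsilon.$$

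All errors are nonnegative, so equality holds throughout (10), and hence in (9) for every $l$. Under the hypotheses of Theorem 3.3, the bound is therefore attained. The eigenvalue $-\sigma$ lies outside the region of convergence, so this example does not exclude better bounds under spectral assumptions such as those in [4].

## 5. Conclusions

Both error bounds of [11] follow, under the assumptions made there, from one-step scalar inequalities and a telescoping sum. The representation lemmas (Lemmas 6.3 and 6.9 of [11]) are not needed, nor are separate arguments for small $l$ or for the two orders of truncation and preconditioning. The ChebyshevT bound applies to the algorithm as it is run in exact arithmetic. The GMREST bound applies to the basis model and, like the original, contains the coefficients $c_j$ of the untruncated method.

## Appendix A. GMREST Error Bound Without the Basis Model

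Algorithm 1 of [11] sets $\hat r_0:=\mathcal P^{-1}\mathcal T(b-\mathcal Ax_0)$ and $q_1:=\hat r_0/\|\hat r_0\|$. Step $i$ starts from $\mathcal P^{-1}\mathcal T(\mathcal Aq_i)$ and subtracts $H_{k,i}q_k$ for $k=1,\dots,i$, truncating after each subtraction. The result is divided by its norm $H_{i+1,i}$ to give $q_{i+1}$.

Let $Q:=[q_1|\cdots|q_l]$, and let $H$ be the leading $l\times l$ Hessenberg matrix. The algorithm computes a vector $y\in\mathbb R^l$ and evaluates $x_0+Qy$ with at most $l$ truncations to obtain $\hat x_l$.

Assume that there is no breakdown, that is, $\hat r_0\ne0$ and $H_{i+1,i}\ne0$ for $i<l$. Set

$$z_k:=\|\hat r_0\|\,H^k(1,0,\dots,0)^T\quad\text{for } k\in\{0,\dots,l-1\}.$$

The last nonzero entry of $z_k$ is in position $k+1$. Hence there are unique coefficients $d_j$ with $y=\sum_{j=1}^ld_jz_{j-1}$.

**Theorem A.1 (Approximation Error of GMREST With Arnoldi Basis).** *In this setting, let $\mathcal T$ have accuracy $\epsilon$, and put $\epsilon_0:=\epsilon\|\mathcal P^{-1}\|$ and $\epsilon_k:=(\epsilon_0+k\epsilon)\|z_{k-1}\|_1$ for $1\le k<l$. With $x_l$ and $c_j$ from (3),*

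$$\|\hat x_l-x_l\|\le\sum_{j=1}^l|d_j|\sum_{k=0}^{j-1}\sigma^{j-1-k}\epsilon_k+\sum_{j=1}^l|c_j-d_j|\,\|\mathcal G^{j-1}r_0\|+l\epsilon.$$

*Proof.* We use the perturbed Arnoldi relation, as in [8, 10, 12]. For $i<l$, the $i$th column of $QH-\mathcal GQ$ is the sum of the errors made in step $i$. Its norm is therefore at most $\epsilon_0+i\epsilon$.

Now put $u_k:=Qz_k$. Then $u_0=\hat r_0$ and

$$u_k-\mathcal Gu_{k-1}=(QH-\mathcal GQ)z_{k-1}\quad\text{for } 1\le k<l.$$

Only the first $k$ entries of $z_{k-1}$ can be nonzero, so this vector has norm at most $\epsilon_k$. Thus $a_k:=\|u_k-\mathcal G^kr_0\|$ satisfies $a_0\le\epsilon_0$ and $a_k\le\sigma a_{k-1}+\epsilon_k$. Lemma 3.1 gives $a_{j-1}\le\sum_{k=0}^{j-1}\sigma^{j-1-k}\epsilon_k$.

Finally, $Qy=\sum_jd_ju_{j-1}$. Apply (8) with $u_{j-1}$ in place of $\hat v_{j-1}$, sum over $j$, and add $l\epsilon$. ∎
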